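# Sharp overshoot bounds for a self-adaptive inertial Tseng type method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inertial Tseng type method of Petrot, Khonchaliew and Suwannaprapa adjusts its step size without a line search, and its analysis starts only after the step size has settled. We ask how far the iterates can travel before then. Let $K\ge1$ be the product of the initial step size and the Lipschitz constant, and let $\theta$ be the parameter of the step size rule. When the Tseng step has a constant weight $\delta$, we prove that the worst-case overshoot factor has exact order

$$\Phi_\delta(K)=\max_{N\ge1}\ \delta^N\theta^{N(N+1)/2}K^{N+1}N^{-N/2}=K^{\frac{\ln K-\ln\ln K+O(1)}{2\ln(1/\theta)}},$$

with constants depending only on $\theta$ and $\delta$. This order is attained by a separable smooth convex function of two variables. Without inertia and viscosity, and for large $K$, the worst-case number of iterations needed for a normalized residual $\varepsilon$ has exact order $\Phi_\delta(K)^2\varepsilon^{-2}$, which is not polynomial in $K$. The overshoot is polynomial for affine operators with normal linear part. It disappears if the weight of the Tseng step is set to zero at $O(\ln K)$ detectable iterations.

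*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* monotone inclusion problem, Tseng method, self-adaptive step size, overshoot, iteration complexity.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $\nu$-Lipschitz, and $B:H\to2^H$ is maximal monotone. We are concerned with finding $x^*\in H$ such that

$$0\in Ax^*+Bx^*.\tag{1.1}$$

We write $J^B_\lambda=(I+\lambda B)^{-1}$.

In 2000, Tseng [11] introduced the step that takes a point $z_n$ to the point $y_n$ given by

$$w_n=J^B_{\lambda_n}(I-\lambda_nA)z_n,\qquad y_n=w_n-\lambda_n(Aw_n-Az_n).\tag{1.2}$$

Here $\lambda_n$ is either smaller than $1/\nu$ or found by a line search. When $\nu$ is known and the starting point is at distance $R$ from a solution, $O(\varepsilon^{-2})$ steps produce a residual of at most $\varepsilon\nu R$; see Monteiro and Svaiter [7].

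In 2018 and 2019, Gibali and Thong [3] and Yang and Liu [13] replaced the line search by the rule

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\theta\|z_n-w_n\|}{\|Az_n-Aw_n\|},\lambda_n\right\},&\text{if }Az_n\ne Aw_n;\\ \lambda_n,&\text{otherwise,}\end{cases}\tag{1.3}$$

where $\theta\in(0,1)$ and $\lambda_1>0$ is arbitrary. The rule is now widely used. Boţ, Csetnek and Vuong [1] combined it with relaxation, and Kaewyong and Sitthithakerngkiet [5] combined it with inertia and viscosity.

In 2024, Petrot, Khonchaliew and Suwannaprapa [9] added a memory term $\beta_nx_n$ to the method of [5]. Their iteration consists of (1.2), (1.3) and

$$z_n=x_n+\mu_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n,\tag{1.4}$$

where $f$ is a $\kappa$-contraction. Their proof of strong convergence bounds the distance to a solution $p$ by

$$\|x_n-p\|\le\max\left\{\|x_{n_0}-p\|,\frac{\|f(p)-p\|+M}{1-\kappa}\right\},\qquad\forall n\ge n_0.\tag{1.5}$$

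Here $M$ controls the inertia, and $n_0$ is an index after which the step size has settled. Their experiments, in which $\lambda_1\nu=1/2$, favour a large $\theta$ and a positive $\beta_n$.

The estimate (1.5) says nothing about $x_{n_0}$. Yet the purpose of (1.3) is to allow $\lambda_1$ to be chosen without knowing $\nu$, so $K=\lambda_1\nu$ may be large. This leads to the following question.

*How large can $\|x_{n_0}-p\|$ be, and how does it depend on $\theta$ and on the memory term?*

The closest result that we know concerns a prescribed schedule of step sizes. In 2023, Yang, Li, Fatkhullin and He [12] showed that the gradient method with untuned step sizes $\lambda_1/\sqrt n$ can lose a factor exponential in the Lipschitz constant, whereas several adaptive methods avoid this loss. The analyses of (1.3) known to us discard the first iterations or absorb them into an unspecified constant. The recent parameter-free methods in [8, 10] use other rules.

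In this paper, we prove upper and lower bounds that agree up to a constant factor when $\delta_n$ is constant (Theorems 3.1 and 3.2). They show that the loss under (1.3) is quasi-polynomial in $K$. We then determine its cost in iterations (Theorem 3.3 and Corollary 3.1). A fixed memory weight saves only a power of $K$, whereas an adaptive one removes the loss (Remark 3.1).

## 2. PRELIMINARIES

Fix $\theta\in(0,1)$ and $\delta\in(0,1]$, and put $\ell=\ln(1/\theta)$. The symbols $c_1,c_2,\dots$ and $K_0$ denote positive constants that depend only on $\theta$ and $\delta$. The same applies to constants in $O$-terms. Inequalities between vectors of $\mathbb R^2$ are understood coordinatewise.

For $K\ge1$ and $N\in\mathbb N$, define

$$W_N=\delta^N\theta^{N(N+1)/2}K^{N+1}N^{-N/2},\qquad h_N=\frac{K\theta^N}{\sqrt N},\qquad\Phi_\delta(K)=\max_{N\ge1}W_N.$$

Note that $\Phi_\delta(K)\ge W_1=\delta\theta K^2$.

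**Lemma 2.1.** *The function $\Phi_\delta$ has the following properties.*

*(i) $\sum_{N\ge1}W_N\le2\Phi_\delta(K)\sum_{j\ge0}\theta^{j(j-1)/2}$.*

*(ii) As $K\to\infty$,*

$$\ln\Phi_\delta(K)=\frac{\ln K}{2\ell}\left(\ln K-\ln\ln K+\ln\frac{\ell\delta^2}{\theta}\right)+O\big((\ln\ln K)^2\big).$$

*(iii) Let $k_*\ge2/\delta$ and $K\ge2k_*/\theta^2$. There is $N\ge2$ such that $k_*\le h_N\le2k_*/\theta$ and*

$$\Phi_\delta(K)\le W_N\max_{j\ge0}k_*^j\theta^{j(j-1)/2}.$$

*Proof.* The ratios $q_N=W_{N+1}/W_N=\delta h_{N+1}(1+1/N)^{-N/2}$ satisfy

$$q_{N+1}\le\theta q_N,\qquad\delta h_{N+1}/2\le q_N\le h_{N+1}.\tag{2.1}$$

Let $N$ maximize $W_N$. By (2.1), $W_{N\pm j}\le\theta^{j(j-1)/2}W_N$ whenever the index is positive. This proves (i).

For large $K$, this maximizer satisfies $q_N\le1\le q_{N-1}$. Hence $\ln h_N=O(1)$, and so $N=\ell^{-1}\ln K+O(\ln\ln K)$. Substitution into

$$\ln W_N=\frac{(\ln K)^2}{2\ell}-\frac\ell2\Big(N-\frac{\ln K}\ell\Big)^2+\ln K+N\ln\delta-\frac{\ell N}2-\frac N2\ln N$$

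gives (ii).

For (iii), take instead the largest $N$ with $h_N\ge k_*$. Then $N\ge2$ and $h_N\le2h_{N+1}/\theta\le2k_*/\theta$. By (2.1), we have $q_j\ge1$ for $j<N$ and $q_{N+j}\le k_*\theta^j$ for $j\ge0$. The assertion follows. $\square$

**Lemma 2.2.** *If $N\ge1$ and $u_2,\dots,u_N\ge1$, then $\prod_{m=2}^Nu_m^{-m}\sqrt{u_m^2-1}\le N^{-N/2}$.*

*Proof.* The maximum of $(u^2-1)u^{-2m}$ over $u\ge1$ is attained at $u^2=m/(m-1)$ and equals $(m-1)^{m-1}/m^m$. The product of these maxima is $N^{-N}$. $\square$

## 3. MAIN RESULTS

We state the method of [9] with closed parameter ranges. It then also contains the case $\beta_n=0$ of [5] and the relaxed Tseng method $\alpha_n=\mu_n=0$.

**Algorithm 3.1.** *Choose $x_0,x_1\in H$ and $\lambda_1>0$. For $n\in\mathbb N$, compute*

$$\begin{aligned}z_n&=x_n+\mu_n(x_n-x_{n-1}),\\ w_n&=J^B_{\lambda_n}(I-\lambda_nA)z_n,\\ y_n&=w_n-\lambda_n(Aw_n-Az_n),\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n,\end{aligned}$$

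*and define $\lambda_{n+1}$ by (1.3). Here $\alpha_n,\beta_n,\delta_n,\mu_n\in[0,1]$ and $\alpha_n+\beta_n+\delta_n=1$.*

The four coefficients may be fixed in advance, or chosen deterministically from the quantities already computed. We call either prescription a *coefficient rule*. Our standing assumptions are the following.

(A1) $A$ is monotone and $\nu$-Lipschitz, and $K:=\lambda_1\nu\ge1$.

(A2) $B$ is maximal monotone, and $\Omega:=(A+B)^{-1}0\ne\emptyset$.

(A3) $f$ is a contraction with coefficient $\kappa\in[0,1)$.

Put

$$k_n=\nu\lambda_n,\qquad s_n=\frac{\lambda_n\|Az_n-Aw_n\|}{\|z_n-w_n\|},$$

with $s_n=0$ if $z_n=w_n$. Then

$$s_n\le k_n,\qquad k_{n+1}=\frac{\theta k_n}{\max\{\theta,s_n\}},\qquad\theta\le k_n\le K.\tag{3.1}$$

We call $n$ *expansive* if $s_n>1$, or equivalently if $\lambda_{n+1}<\theta\lambda_n$. Set $\gamma_n=(1+k_n)\sqrt{s_n^2-1}$ for expansive $n$, and $\gamma_n=0$ otherwise.

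Replacing $(A,B,\lambda_n)$ by $(A/\nu,B/\nu,k_n)$ does not change the iterates. In the constructions below we may therefore take $\nu=1$.

The first inequality of the next lemma is Tseng's [11]; compare [9, Lemma 3.5].

**Lemma 3.1.** *For $p\in\Omega$ and $n\in\mathbb N$,*

$$\|y_n-p\|^2\le\|z_n-p\|^2+(s_n^2-1)\|z_n-w_n\|^2,\tag{3.2}$$

$$\|z_n-w_n\|^2\le\big\langle z_n-w_n,\ z_n-p+\lambda_n(Az_n-Ap)\big\rangle.\tag{3.3}$$

*Consequently, $\|y_n-p\|\le(1+\gamma_n)\|z_n-p\|$.*

*Proof.* Since $z_n-y_n\in\lambda_n(A+B)w_n$, we have $\langle z_n-y_n,w_n-p\rangle\ge0$. Thus (3.2) follows from the identity

$$\|y_n-p\|^2=\|z_n-p\|^2+\|y_n-w_n\|^2-\|z_n-w_n\|^2-2\langle z_n-y_n,w_n-p\rangle.$$

Put $r=z_n-w_n$. The monotonicity of $B$ at $w_n$ and $p$ gives

$$\langle r-\lambda_n(Az_n-Ap),\ z_n-p-r\rangle\ge0.$$

Expanding this and using $\langle Az_n-Ap,z_n-p\rangle\ge0$, we obtain (3.3). Hence $\|r\|\le(1+k_n)\|z_n-p\|$, and (3.2) yields the last assertion. $\square$

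For the upper bounds we assume that, for some $M\ge0$,

$$\mu_n\|x_n-x_{n-1}\|\le M\alpha_n,\qquad\forall n\in\mathbb N.\tag{3.4}$$

This follows from condition (C3) of [9]. Given $p\in\Omega$, let

$$R=\max\left\{\|x_1-p\|,\frac{\|f(p)-p\|+M}{1-\kappa}\right\}.\tag{3.5}$$

This is the bound that (1.5) would give if $n_0=1$. We call $\sup_n\|x_n-p\|/R$ the *overshoot factor*.

**Lemma 3.2.** *Assume (3.4). If $\eta_n\ge0$ and $\|y_n-p\|\le(1+\eta_n)\|z_n-p\|$ for all $n$, then*

$$\|x_n-p\|+M\le(R+M)\prod_{j<n}(1+\delta_j\eta_j),\qquad\forall n\in\mathbb N.$$

*Proof.* Let $\rho_n=\max\{\|x_n-p\|,R\}$. Then

$$\begin{aligned}\|x_{n+1}-p\|&\le\alpha_n\big(\kappa\rho_n+\|f(p)-p\|\big)+\beta_n\rho_n+\delta_n(1+\eta_n)(\rho_n+\alpha_nM)\\&\le\rho_n-\alpha_n\big((1-\kappa)\rho_n-\|f(p)-p\|-M\big)+\delta_n\eta_n(\rho_n+M)\\&\le\rho_n+\delta_n\eta_n(\rho_n+M).\end{aligned}$$

Hence $\rho_{n+1}+M\le(1+\delta_n\eta_n)(\rho_n+M)$. Since $\rho_1=R$, the lemma follows. $\square$

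**Lemma 3.3.** *There are at most $\lceil\ell^{-1}\ln K\rceil$ expansive indices, and*

$$\prod_{n\ge1}(1+\delta\gamma_n)\le c_1\Phi_\delta(K).$$

*Proof.* Let $\hat k_j$ and $\hat s_j$ be the values of $k_n$ and $s_n$ at the $j$-th expansive index. By (3.1),

$$1<\hat s_j\le\hat k_j\le\frac{K\theta^{j-1}}{\hat s_1\cdots\hat s_{j-1}}.\tag{3.6}$$

This gives the bound on the number $J$ of expansive indices. Since $\hat k_{j+1}\le\theta\hat k_j$, we also have $1/\hat k_j\le\theta^{J-j}$. Therefore

$$\prod_{n\ge1}(1+\delta\gamma_n)\le\prod_{i\ge0}(1+\theta^i)\cdot\prod_{j=1}^J\Big(1+\delta\hat k_j\sqrt{\hat s_j^2-1}\Big).$$

Expand the last product, and consider the term indexed by $j_1<\dots<j_N$, where $N\ge1$. From (3.6),

$$\hat k_{j_i}\le\frac{K\theta^{j_i-1}}{\hat s_{j_1}\cdots\hat s_{j_{i-1}}},\qquad\sqrt{\hat s_{j_N}^2-1}\le\frac{K\theta^{N-1}}{\hat s_{j_1}\cdots\hat s_{j_{N-1}}}.$$

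By Lemma 2.2, this term is at most

$$\delta^NK^{N+1}\theta^{N-1+\sum_i(j_i-1)}\prod_{i=1}^{N-1}\frac{\sqrt{\hat s_{j_i}^2-1}}{\hat s_{j_i}^{\,N-i+1}}\le\theta^{-1}W_N\,\theta^{\sum_i(j_i-i)}.$$

Summing geometric series over the gaps between the indices gives

$$\sum_{1\le j_1<\dots<j_N}\theta^{\sum_i(j_i-i)}=\prod_{i=1}^N(1-\theta^i)^{-1}.$$

The expanded product is thus at most $1+\theta^{-1}\prod_{i\ge1}(1-\theta^i)^{-1}\sum_NW_N$. Now apply Lemma 2.1(i) and $\Phi_\delta(K)\ge\delta\theta$. $\square$

**Theorem 3.1.** *Suppose that (A1)–(A3) and (3.4) hold, and that $\delta_n\le\delta$ for all $n$. Let $p\in\Omega$, and let $R$ be given by (3.5). Then Algorithm 3.1 satisfies*

$$\sup_{n\ge1}\|x_n-p\|\le2c_1\Phi_\delta(K)R.$$

*Proof.* Combine Lemmas 3.1–3.3 and note that $M\le R$. $\square$

We next show that this bound is attained. As in the usual resisting-oracle arguments, the operator is built along the run. The iterates alternate between two almost orthogonal directions, and the numbers $s_n$ are the extremal ones of Lemma 2.2.

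**Theorem 3.2.** *Let $\lambda_1\nu=K\ge1$ and $R>0$. Fix a contraction $f$ on $\mathbb R^2$ with $f(0)=0$, and a coefficient rule with $\delta_n\ge\delta$ for all $n$. There exist a separable convex function $g:\mathbb R^2\to\mathbb R$, with $\nu$-Lipschitz gradient and unique minimizer $0$, and a point $x_0=x_1$ of norm $R$, such that Algorithm 3.1 with $A=\nabla g$ and $B=0$ satisfies*

$$\sup_{n\ge1}\|x_n\|\ge c_2\Phi_\delta(K)R.$$

If the rule guarantees (3.4) and we take $R\ge M/(1-\kappa)$, then $R$ agrees with (3.5). Thus Theorems 3.1 and 3.2 match when $\delta_n=\delta$.

*Proof.* Take $\nu=1$. We fix a large number $k_*\ge2/\delta$, depending only on $\theta$ and $\delta$, such that

$$k_*\ge\sup_{m\ge1}m^8\theta^m,\qquad k_*^{-1/4}\le\tfrac12(1-\theta^{1/4}).$$

This proof and the next use finitely many comparisons between powers of a number $k\ge k_*$, with coefficients depending only on $\theta$ and $\delta$. Each holds for large $k$, and we enlarge $k_*$ so that all of them hold.

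Put $K_0=2k_*/\theta^2$. For $K<K_0$, the function $\Phi_\delta$ is bounded, and $g=\frac12\|\cdot\|^2$ suffices. Let $K\ge K_0$, and take $N$ from Lemma 2.1(iii). Define

$$k_n=K\theta^{n-1}\sqrt{\frac{N-n+1}N}\quad(n\le N),\qquad t_n=\frac1{\sqrt{N-n}}\quad(n<N).$$

Step 2 will show that these $k_n$ are the actual step sizes. With $m=N-n+1$, we have $k_n=h_N\theta^{-m}\sqrt m\ge k_*\theta^{-m}$. Consequently,

$$k_n^{-1/16}\le t_n\le1,\qquad\frac{\theta k_n}2\le k_{n+1}=\frac{\theta k_n}{\sqrt{1+t_n^2}},\qquad\sum_{n\le N}k_n^{-1/4}\le\frac12,\qquad k_N\le K_0.\tag{3.7}$$

**Step 1: the iterates.** At time $n$, call the first coordinate *major* if $n$ is odd, and the second if $n$ is even. Call the other coordinate *minor*. Let $X_n$ and $Y_n$ be the major and minor coordinates of $z_n$, and put $X_0=0$. We construct the iterates so that, for $n\le N$,

$$0\le x_n\le z_n\le2x_n,\qquad k_n^{-3/4}X_n\le Y_n\le k_n^{-3/8}X_n,\qquad X_n\ge k_n^{7/8}X_{n-1}.\tag{3.8}$$

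Start from $x_0=x_1=z_1=X_1(1,K^{-1/2})$, where $X_1>0$ is chosen to give norm $R$. Then $X_1\ge R/2$, and (3.8) holds for $n=1$.

Suppose that (3.8) holds for some $n<N$, and omit the index $n$ from $k,t,X,Y$. Define $b_n\in\mathbb R^2$ by its major coordinate $b'=k^{-1/2}X$ and its minor coordinate

$$b''=\sqrt{t^2X^2+(1+t^2)Y^2-2Xb'-b'^2}-Y.$$

By (3.7) and (3.8), we have $2Xb'+b'^2\le3k^{-3/8}t^2X^2$ and $Y\le k^{-5/16}tX$. So $b''$ is well defined, and

$$\|z_n+b_n\|=\sqrt{1+t^2}\,\|z_n\|,\qquad(1-4k^{-5/16})tX\le b''\le2X.\tag{3.9}$$

In particular, both coordinates of $b_n$ lie in $[k^{-1/2}X,2X]$.

We prescribe

$$Az_n=z_n,\qquad w_n=(1-k)z_n,\qquad Aw_n=-b_n,\qquad y_n=z_n+kb_n.$$

The coefficient rule then determines $x_{n+1}$ and $z_{n+1}$. Since $f(0)=0$,

$$\|x_{n+1}-\delta_nkb_n\|=\|\alpha_nf(x_n)+\beta_nx_n+\delta_nz_n\|\le\|z_n\|\le2X.$$

Both coordinates of $x_{n+1}$ are therefore at least $(\delta k^{1/2}-2)X\ge X$. Hence $x_n\le x_{n+1}\le z_{n+1}\le2x_{n+1}$. The two coordinates now exchange roles, and (3.9) gives

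$$\tfrac12\delta k^{1/2}X\le Y_{n+1}\le4k^{1/2}X,\qquad(1-k^{-1/4})\delta ktX\le X_{n+1}\le6kX.\tag{3.10}$$

It follows that

$$\frac\delta{12}k^{-1/2}\le\frac{Y_{n+1}}{X_{n+1}}\le\frac8\delta k^{-7/16},\qquad X_{n+1}\ge\frac\delta2k^{15/16}X.$$

Since $\theta k/2\le k_{n+1}\le k$, these inequalities imply (3.8) for $n+1$.

**Step 2: the operator.** Put $w_0=b_0=0$. By (3.7) and (3.8),

$$0\le-w_{n-1}\le\frac2\theta k_n^{1/8}X_n\,(1,1),\qquad1\le n\le N.\tag{3.11}$$

For $n<N$, both coordinates of $-w_n$ are at least $\frac12k_n^{1/4}X_n$. Thus $w_{n-1}-w_n\ge2X_n(1,1)\ge b_n$. Also, $k_n^{-1/2}X_n\ge2X_{n-1}$, so $b_n\ge b_{n-1}$. We conclude that

$$0\le b_n-b_{n-1}\le w_{n-1}-w_n,\qquad1\le n<N.\tag{3.12}$$

Let superscripts denote coordinates. For $i=1,2$, let $a_i$ interpolate linearly the points $(w_n^i,-b_n^i)$, $0\le n<N$. Extend $a_i$ with slope $1$ to the left of $w_{N-1}^i$ and to the right of $0$. By (3.12), $a_i$ is nondecreasing and $1$-Lipschitz. It vanishes only at $0$, because $b_1^i>0$.

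Hence $Ax=(a_1(x^1),a_2(x^2))$ is the gradient of a function $g$ of the required kind, and it takes all the prescribed values. By (3.9), $s_n=\sqrt{1+t_n^2}$ for $n<N$. Comparing (3.1) with (3.7), we see that Algorithm 3.1 generates exactly the step sizes and iterates constructed above.

**Step 3: the growth.** A direct calculation gives

$$\prod_{n=1}^{N-1}\delta k_nt_n=(\delta K)^{N-1}\theta^{(N-1)(N-2)/2}N^{1-N/2}=\frac{W_N}{\delta\theta k_N^2}.$$

By (3.7), $\prod_{n<N}(1-k_n^{-1/4})\ge1/2$. Hence (3.10) and Lemma 2.1(iii) yield

$$\|x_N\|\ge\frac{X_N}2\ge\frac{RW_N}{8K_0^2}\ge c_2\Phi_\delta(K)R.\tag{3.13}$$

The theorem is proved. $\square$

A large excursion need not be costly if the iterates return quickly. The next theorem shows that they may return slowly. We measure progress by the residual

$$r_n=\frac{\|z_n-w_n\|}{\nu\lambda_n},$$

which equals $\|Az_n\|/\nu$ when $B=0$. The lower bound transfers the excursion to a slowly rotating plane. Slow rotations are a standard source of lower bounds of order $T^{-1/2}$; see [4].

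**Theorem 3.3.** *(i) Assume (A1) and (A2), and let $\alpha_n=\mu_n=0$ and $\delta_n=\delta$. Let $p\in\Omega$, $\|x_1-p\|\le R$ and $\varepsilon\in(0,1)$. Then $r_n\le\varepsilon R$ for some $n\le c_3\Phi_\delta(K)^2\varepsilon^{-2}$.*

*(ii) Let $\lambda_1\nu=K\ge K_0$, $f=0$, $R>0$ and $0\le E\le R$. Fix a sequence $\{\alpha_n\}$ and a rule for the other coefficients that guarantees $\delta_n\ge\delta$ and $\sum_n\mu_n\|x_n-x_{n-1}\|\le E$. For every $T\in\mathbb N$, there are operators on $\mathbb R^4$ satisfying (A1) and (A2), with $0\in\Omega$, and a point $x_0=x_1$ of norm $R$, such that $r_1=R$ and*

$$\min_{n\le T}r_n\ge\min\left\{R,\ \frac{c_4\Phi_\delta(K)R\prod_{j<T}(1-\alpha_j)-E}{\sqrt{2T}}\right\}.$$

*Proof.* (i) We may assume $R>0$. Put $d_n=\|x_n-p\|$ and $P_n=R\prod_{j<n}(1+\delta\gamma_j)$. Lemma 3.1 gives $d_{n+1}\le(1+\delta\gamma_n)d_n$. Hence $P_n^2-d_n^2$ is nonnegative and nondecreasing.

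If $s_n\le\sqrt\theta$, then (3.2) and the convexity of $\|\cdot\|^2$ show that this sequence increases at step $n$ by at least

$$\delta(1-\theta)\|z_n-w_n\|^2\ge\delta(1-\theta)\theta^2r_n^2.$$

By Lemma 3.3,

$$\sum_{n:\,s_n\le\sqrt\theta}r_n^2\le\frac{c_1^2\Phi_\delta(K)^2R^2}{\delta(1-\theta)\theta^2}.$$

Every other index satisfies $k_{n+1}<\sqrt\theta\,k_n$. By (3.1), there are at most $2+2\ell^{-1}\ln K$ such indices. Since $\Phi_\delta(K)\ge\delta\theta K^2$, assertion (i) follows.

(ii) Take $\nu=1$, identify $\mathbb R^4$ with $\mathbb R^2\times\mathbb C$, and let a hat denote the $\mathbb R^2$-component. Carry out the construction of Theorem 3.2 in $\mathbb R^2\times\{0\}$, and call the resulting planar operator $A_0$. Write $k=k_N$ and $X=X_N$. Note that $X\ge2R$ by (3.8). Let $e$ be the unit vector of the major coordinate at time $N$, and put $\sigma=T^{-1/2}$. Define

$$A(x,\xi)=(A_0x,0),\qquad S(x,\xi)=(0,\mathrm i\sigma\xi),\qquad B=S+N_C,$$

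where $N_C$ is the normal cone to the half-space

$$C=\{(x,\xi):\langle x,e\rangle+\operatorname{Re}\xi\ge-D\},\qquad D=(k-2)X-\frac X{1+k^2\sigma^2}.$$

The operator $B$ is maximal monotone, and $0\in\Omega$. Since $D\ge(k-3)X$, (3.11) and (3.12) show that $w_1,\dots,w_{N-1}$ lie in $C$. The first $N-1$ iterations are therefore unchanged. They satisfy $r_n=\|z_n\|\ge R$, with equality for $n=1$.

At iteration $N$ we have

$$w_N=\Big((1-k)\hat z_N+Xe,\ \frac X{1+\mathrm ik\sigma}\Big).$$

Indeed, this point lies on the boundary of $C$, and $z_N-kAz_N-w_N-kSw_N=-X(e,1)$ is an outer normal. By (3.8), (3.11) and the definition of $a_i$,

$$(k-1)X\le\|z_N-w_N\|\le(k+k^{5/8})X,\qquad\|Az_N-Aw_N\|\ge\Big(k-1-\frac2\theta k^{1/8}\Big)X.$$

Thus $r_N\ge R$ and $\|Az_N-Aw_N\|\ge\theta\|z_N-w_N\|$. By (1.3), $k_n\le1$ for all $n>N$.

Let $\xi_n$ and $\zeta_n$ be the complex components of $x_n$ and $z_n$. Since $\hat w_N\le0$, we have $\hat y_N=\hat z_N+Xe-kA_0\hat w_N\ge0$. Therefore

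$$\hat x_{N+1}\ge0,\qquad\frac{\delta X}{1+K_0}\le|\xi_{N+1}|\le X.\tag{3.14}$$

Put $E_n=\sum_{j\le n}\|z_j-x_j\|\le E$. We show by induction that, for $n>N$, the coordinates of $\hat x_n$ are at least $-E_{n-1}$ and $|\xi_n|\le X+E_{n-1}$. The case $n=N+1$ is (3.14). If these bounds hold at $n$, then $z_n$ satisfies them with $E_n$ in place of $E_{n-1}$. Consider the point

$$\Big(\hat z_n-k_nA_0\hat z_n,\ \frac{\zeta_n}{1+\mathrm ik_n\sigma}\Big).\tag{3.15}$$

As $k_n\le1$, each of its two real coordinates lies between $0$ and the corresponding coordinate of $\hat z_n$. The point belongs to $C$, because $X+2E\le2X<D$. Hence it equals $w_n$. Each coordinate of $\hat y_n=\hat z_n-k_nA_0\hat w_n$ likewise lies between $0$ and that of $\hat z_n$. Moreover,

$$\xi_{n+1}=\beta_n\xi_n+\frac{\delta_n\zeta_n}{1+\mathrm ik_n\sigma}.$$

These facts give the bounds at $n+1$.

Taking real parts, we find

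$$\Big|\beta_n+\frac{\delta_n}{1+\mathrm ik_n\sigma}\Big|\ge\frac{1-\alpha_n}{1+\sigma^2},\qquad n>N.$$

Since $(1+\sigma^2)^T\le3$, it follows that

$$|\zeta_n|\ge\frac13|\xi_{N+1}|\prod_{j<T}(1-\alpha_j)-E,\qquad N<n\le T.$$

Finally, (3.15) gives $r_n\ge\sigma|\zeta_n|/\sqrt2$. Together with (3.13) and (3.14), this proves (ii). $\square$

**Corollary 3.1.** *Let $K\ge K_0$.*

*(i) If $\alpha_n=\mu_n=0$ and $\delta_n=\delta$, then the worst-case number of iterations needed to reach $r_n\le\varepsilon R$, for $\varepsilon\in(0,1)$, has exact order $\Phi_\delta(K)^2\varepsilon^{-2}$. The worst case is taken over all problems satisfying (A1) and (A2) with $\operatorname{dist}(x_1,\Omega)\le R$.*

*(ii) In the setting of Theorem 3.3(ii), let $\alpha_n\le1/(n+1)$. There is a problem for which $r_n\ge r_1=R$ for all $n\le(c_4\Phi_\delta(K)/3)^{2/3}$.*

*Proof.* Part (i) is Theorem 3.3 with $E=0$. For (ii), note that $\prod_{j<T}(1-\alpha_j)\ge1/T$. If $T\le(c_4\Phi_\delta(K)/3)^{2/3}$, the second term in the minimum is at least $R(3\sqrt T-1)/\sqrt{2T}\ge R$. $\square$

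**Remark 3.1.** (a) Condition (C2) of [9] keeps $\delta_n$ bounded away from zero. By Theorem 3.2, no coefficient rule with a fixed lower bound on $\delta_n$ has polynomial overshoot. By Lemma 2.1(ii), a constant weight $\delta$ changes the worst case only by the factor $K^{-\ln(1/\delta)/\ell+o(1)}$. The leading coefficient $1/(2\ell)$ depends on $\theta$ alone, and it tends to infinity as $\theta\to1$.

(b) The memory term does provide a remedy. The number $\lambda_{n+1}$ is known before $x_{n+1}$ is formed. Whenever $\lambda_{n+1}<\theta\lambda_n$, set $\delta_n=0$ and $\beta_n=1-\alpha_n$. Under (3.4), Lemmas 3.1 and 3.2 then give $\|x_n-p\|\le R$ for every $n$. At most $\lceil\ell^{-1}\ln K\rceil$ iterations are altered, so [9, Theorem 3.1] applies to a tail of the sequence if the remaining coefficients satisfy its hypotheses. In the setting of Theorem 3.3(i), the same proof now gives $O(\varepsilon^{-2}+\ln K)$ iterations. Rejecting a failed step is the classical idea behind line searches [11]. The results above measure the cost of omitting it.

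## 4. APPLICATIONS

We now examine the three classes of problems treated in [9].

### 4.1. Variational inequality problem

Let $C\subseteq H$ be nonempty, closed and convex. For $B=N_C$, problem (1.1) asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$.

If $C=H$, then $y_n=z_n-\lambda_nAw_n$. This is also the step of the extragradient method [6] and of the subgradient extragradient method [2]. Hence Theorem 3.2 holds for both methods when they use (1.3). It also holds if the entry $\lambda_n$ in the minimum in (1.3) is replaced by a larger number, since the other entry attains the minimum throughout the construction.

For an important class of affine problems, which includes bilinear saddle point problems, the overshoot is much smaller.

**Theorem 4.1.** *Assume (A1)–(A3) and (3.4). Let $Ax=Sx+q$, where $S$ is a bounded linear operator with $S^*S=SS^*$. Let $p\in\Omega$, and let $R$ be given by (3.5). Then, for every $\theta\in(0,1)$,*

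$$\sup_{n\ge1}\|x_n-p\|\le2K^4R.$$

*Proof.* Since $\|S^*u\|=\|Su\|$ for all $u$, inequality (3.3) gives $\|z_n-w_n\|\le(1+s_n)\|z_n-p\|$. At an expansive index, (3.2) then yields

$$\|y_n-p\|\le\sqrt{1+4s_n^2(s_n^2-1)}\,\|z_n-p\|=(2s_n^2-1)\|z_n-p\|\le s_n^4\|z_n-p\|.$$

By (3.6), the product of $s_n$ over all expansive indices is at most $K$. Apply Lemma 3.2 with $\eta_n=\max\{s_n^4-1,0\}$. $\square$

### 4.2. Convex minimization problem

Let $g$ be convex with $\nu$-Lipschitz gradient. Minimizing $g$ over $C$ is problem (1.1) with $A=\nabla g$ and $B=N_C$. The example of Theorem 3.2 belongs to this class. For constant $\delta_n$, smooth convex minimization in the plane therefore has the same order of overshoot as general monotone inclusions in Hilbert spaces.

If $g$ is quadratic, Theorem 4.1 applies, and it does so for every maximal monotone $B$. Thus experiments on constrained or $\ell_1$-regularized least squares cannot reveal the superpolynomial behaviour.

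### 4.3. Split feasibility problem

Let $L$ be a bounded linear operator, and let $Q$ be a nonempty closed convex set. Finding $x\in C$ with $Lx\in Q$, when such a point exists, corresponds to $A=L^*(I-P_Q)L$ and $B=N_C$. Take

$$C=\mathbb R,\qquad Q=(-\infty,0]\times[0,\infty),\qquad Lx=\big(\sqrt\nu\,x,\ x/\sqrt{\lambda_1}\big).$$

Then $\Omega=\{0\}$ and

$$Ax=\nu\max\{x,0\}+\lambda_1^{-1}\min\{x,0\},\tag{4.1}$$

which is $\nu$-Lipschitz when $K\ge1$. Even this operator with two slopes produces a superpolynomial overshoot.

**Theorem 4.2.** *Apply Algorithm 3.1 to (4.1) with $B=0$, $x_0=x_1=1$ and $\delta_n\ge\delta$. Suppose that $f\ge0$ on $[0,\infty)$ and that*

$$G:=\frac{\delta K}2\Big(\frac{1-\theta}{2-\theta}\Big)^2\ge1.$$

*For $N=\lfloor\ln G/(2\ell)\rfloor+1$,*

$$x_{N+1}\ge G^N\theta^{N(N-1)}\ge\exp\frac{(\ln G)^2}{4\ell}.$$

*Proof.* If $z_n>0$ and $k_n\ge2$, then

$$w_n=(1-k_n)z_n,\qquad y_n=\Big(1+\frac{k_n(k_n-1)}K\Big)z_n\ge\frac{k_n^2}{2K}z_n,\qquad s_n=1+\frac{k_n-1}K.$$

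In this case (3.1) gives

$$\frac1{k_{n+1}}+\frac1{(1-\theta)K}\le\frac1\theta\Big(\frac1{k_n}+\frac1{(1-\theta)K}\Big).$$

We argue by induction on $n\le N$. Suppose that these formulas hold at all earlier indices and that $z_n\ge x_n>0$. Then $k_n\ge\frac{1-\theta}{2-\theta}K\theta^{n-1}$, so

$$\frac{\delta k_n^2}{2K}\ge G\theta^{2(n-1)}\ge1.$$

Since $G\ge1$ forces $K\ge8$, we have $k_n\ge2$. Therefore $x_{n+1}\ge\delta y_n\ge G\theta^{2(n-1)}x_n\ge x_n$, and so $z_{n+1}\ge x_{n+1}$. Multiplying over $n\le N$ gives the first inequality. The second follows from $N-1\le\ln G/(2\ell)\le N$. $\square$

## 5. NUMERICAL EXAMPLE

**Example 5.1.** We use the parameters of Case 3 in [9, Section 5]:

$$\lambda_1=0.5,\qquad\alpha_n=\frac1{n+10},\qquad\beta_n=0.1,\qquad\delta_n=0.9-\frac1{n+10}\ge0.8.$$

Let $f(x)=x/2$ and $x_0=x_1=1$, with any inertial coefficients in $[0,1]$. Take $\nu=2\cdot10^6$ in (4.1). The problem is then to minimize the strongly convex function that equals $10^6x^2$ for $x\ge0$ and $x^2$ for $x<0$.

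Table 1 evaluates Theorem 4.2 for the three values of $\theta$ tested in [9]. Its entries are proved lower bounds, not the output of a simulation.

TABLE 1. Lower bounds for the iterates when $K=10^6$ and the solution is $0$.

| $\theta$ | $G$ (rounded down) | $N$ | Lower bound for $x_{N+1}$ |
|---|---|---|---|
| 0.1 | 89,750 | 3 | $10^{8}$ |
| 0.5 | 44,444 | 8 | $10^{20}$ |
| 0.9 | 3,305 | 39 | $10^{69}$ |

## 6. CONCLUSIONS

The rule (1.3) accepts any initial step size, but a poor choice can cost more than any power of $K=\lambda_1\nu$. For a constant weight $\delta$, the worst-case overshoot of Algorithm 3.1 has exact order $\Phi_\delta(K)$. Without inertia and viscosity, and for large $K$, the iteration complexity has exact order $\Phi_\delta(K)^2\varepsilon^{-2}$. Increasing $\theta$ raises the leading exponent, and a fixed memory weight does not change it. Moving the weight of the Tseng step to the memory term whenever $\lambda_{n+1}<\theta\lambda_n$ removes the overshoot and alters only logarithmically many iterations.
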